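# An Exact Momentum Threshold for Adaptive Optimization with the Moving Average Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu, Yin, Jin and Yang proved that adaptive methods with a large momentum parameter $\beta$ and bounded scaling factors find an $\epsilon$-stationary point with $O(\epsilon^{-4})$ stochastic gradients. We determine when the same iteration does better. First, if the Hessian is Lipschitz and the second-moment estimate shrinks by at most a factor $\beta^4$ per step, an averaged iterate has the optimal complexity $O(\epsilon^{-7/2})$. This needs neither bounded gradients nor a uniform lower bound on the scaling factors. Second, the exponent $4$ is exact. Adam with $\beta_2=\beta^r$ has complexity $\Theta(\epsilon^{-7/2})$ for $r\le4$ and $\Theta(\epsilon^{-4})$ for every $r>4$, under the best constant tuning and the best averaging rule. Third, the faster rate extends to a single-loop method for non-convex strongly-concave min-max problems.

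## 1 Introduction

Adam [1] combines a moving average of stochastic gradients with a coordinate-wise step size. Given unbiased estimates $g_t=\mathcal O_F(x_t)$ of $\nabla F(x_t)$, Adam and its relatives take the form

$$v_{t+1}=\beta v_t+(1-\beta)g_t,\qquad u_{t+1}=h_t(g_0,\dots,g_t)\ge0,\qquad x_{t+1}=x_t-\eta\frac{v_{t+1}}{\sqrt{u_{t+1}}+G_0}.\tag{1}$$

For Adam, $u_{t+1}=\beta_2u_t+(1-\beta_2)g_t^2$.

The main theorem of Guo et al. [2] covers every rule $h_t$ whose scaling factors are bounded above and away from zero. With $\eta$ and $1-\beta$ of order $T^{-1/2}$, it bounds the mean squared gradient norm by $O(T^{-1/2})$. This exponent is optimal when only the gradient is Lipschitz [3]. When the Hessian is Lipschitz too, the optimal rate for the gradient norm improves from $T^{-1/4}$ to $T^{-2/7}$ [4, 5]. The analysis of [2] cannot reach this rate, because it needs $\eta\lesssim1-\beta$ so that $v_{t+1}$ tracks the current gradient.

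We show that the second-moment rule decides whether this restriction can be dropped. On problems with a Lipschitz Hessian, the best worst-case value of $\mathbb E\|\nabla F\|$ that Adam attains with $\beta_2=\beta^r$ is

$$\Theta(T^{-2/7})\quad\text{if } r\le4,\qquad\qquad\Theta(T^{-1/4})\quad\text{if } r>4.$$

Both statements come from an energy balance. Momentum dissipates kinetic energy, while a growing scaling factor creates it. For $r\le4$, dissipation always wins. For $r>4$, we construct a periodic gradient signal on which creation wins. We then embed the signal in a smooth objective on which Adam never approaches stationarity, even with exact gradients. This excludes $\eta\ge1-\beta$, and a stochastic construction handles smaller steps.

The upper bound also tolerates the errors caused by a dual variable, which gives our min-max result. Table 1 compares the guarantees.

**Table 1.** Rates for the gradient norm, ignoring logarithms in earlier work.

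| Problem | Reference | Second moment | Further conditions | Rate |
|---|---|---|---|---|
| Min | [2] | any rule | two-sided bounded scaling | $T^{-1/4}$ |
| Min | [6, 7] | $\beta_2\to1$ | second-moment noise bounds | $T^{-1/4}$ |
| Min | [8] | tied to $\beta$ | Lipschitz Hessian, clipping, random steps | $T^{-2/7}$ |
| Min | Theorem 2 | $u_{t+1}\ge\beta^4u_t$ | Lipschitz Hessian | $T^{-2/7}$ |
| Min | Theorems 1, 3 | $\beta_2\le\beta^r$, $r>4$ | Lipschitz Hessian | $\Theta(T^{-1/4})$ |
| Min-max | [2] | any bounded rule | bounded variance | $T^{-1/4}$ |
| Min-max | Theorem 5 | bounded, $u_{t+1}\ge\beta^4u_t$ | Lipschitz Hessian, bounded dual noise | $T^{-2/7}$ |

## 2 Related Work

**Adaptive Methods.** Reddi et al. [9] showed that correlation between the scaling and the gradient can make Adam fail. Zhang et al. [10] found a transition from divergence to convergence as $\beta_2$ grows, with a problem-dependent boundary. Rates of order $T^{-1/4}$ without bounded gradients appear in [6, 7, 11]. Among these, [11] allows any $\beta_2$ but assumes bounded or sub-Gaussian noise.

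The exponent $4$ is known as a *sufficient* condition. It occurs in the hypothesis $\beta^2<\sqrt{\beta_2}$ of [1], and in the continuous-time Lyapunov analyses of Barakat and Bianchi [12] and Belotto da Silva and Gazeau [13]. Our Lemma 2 is a discrete form of their energy argument. To our knowledge, it has not been shown that this exponent separates two complexity regimes.

**Faster Rates.** Complexity $\epsilon^{-7/2}$, in some cases up to logarithms, is known for restarted SGD with smooth samples [14] and for momentum with extrapolated queries [5, 15]. It also follows from the online-to-non-convex conversion [16, 17]. The closest upper bound is that of Ahn and Cutkosky [8], for clipped Adam with random step lengths and model averaging. Xie et al. [18] replace clipping by an added damping term. Liu [19] removes both and proves a $T^{-2/13}$ rate for a nonsmooth stationarity measure, keeping random step lengths. Our Lemma 1 is the averaging device of [8, 17]. Evaluating the descent inequality at the new iterate follows Mai and Johansson [20]. Building an objective around a prescribed trajectory, with an extra coordinate to defeat averaging, is in the spirit of Drori and Shamir [21].

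**Min-Max Problems.** For non-convex strongly-concave problems with a Lipschitz gradient and a general unbiased oracle, the complexity $\epsilon^{-4}$ is tight, with linear dependence on the condition number [22, 23]. We obtain a smaller exponent under a Lipschitz Hessian. The change of variable in our proof adapts the decoupling used in two-time-scale stochastic approximation [24].

## 3 Notations and Preliminaries

Products, quotients, roots and inequalities of vectors are coordinate-wise, and $\|a\|_s^2=\sum_is_ia_i^2$. We run (1) for $t=0,\dots,T-1$, with $v_0=u_0=0$ and $\beta\in[1/2,1)$. Write

$$\gamma=1-\beta,\qquad s_t=\frac1{\sqrt{u_{t+1}}+G_0},\qquad d_t=s_tv_{t+1},$$

so that $x_{t+1}=x_t-\eta d_t$. Set $x_{-1}=x_0$, $s_{-1}=1/G_0$ and $d_{-1}=0$.

The constant $G_0>0$ is arbitrary but fixed. Any positive scaling bounded above by $c_u$ can be written in this form with $G_0=1/c_u$, after redefining $u_t$. The letter $C$ denotes constants independent of $T,\eta,\beta,\beta_2$ and the dimension.

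We often use the following case of Young's convolution inequality, for $0<\rho\le1$:

$$a_0=0,\quad\|a_{t+1}\|\le(1-\rho)\|a_t\|+b_t\quad\Longrightarrow\quad\sum_{t\le n}\|a_t\|^2\le\rho^{-2}\sum_{t<n}b_t^2.\tag{2}$$

The averaged iterate and its spread are defined by $\bar x_0=x_0$, $Q_0=0$ and

$$\bar x_{t+1}=\beta\bar x_t+\gamma x_t,\qquad Q_{t+1}=\beta Q_t+\beta\gamma\|x_t-\bar x_t\|^2.$$

Neither affects the iteration. The index $\tau$ is drawn independently and uniformly from the integers in $(T/2,T]$.

**Lemma 1.** *Let $\bar g_0=\nabla F(x_0)$ and $\bar g_{t+1}=\beta\bar g_t+\gamma\nabla F(x_t)$. If $\nabla^2F$ is $H$-Lipschitz, then*

$$\|\nabla F(\bar x_t)-\bar g_t\|\le\frac H2Q_t,\qquad\sum_{t\le T}Q_t\le\frac{\eta^2}{\gamma^2}\sum_{t<T}\|d_t\|^2.$$

## 4 The Threshold for Non-Convex Minimization

We keep the problem assumption of [2].

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(x_0)-F_*\le\Delta$, where $F_*=\inf F$. The oracle is unbiased, and
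$$\mathbb E\|\mathcal O_F(x)-\nabla F(x)\|^2\le\sigma^2(1+c\|\nabla F(x)\|^2).$$

Their assumption on the scaling amounts to $\|u_t\|_\infty\le U_0$. We weaken it.

**Assumption 2.** For a constant $U_0$ and deterministic weights $w_{t,j}\ge0$ with $\sum_{j\le t}w_{t,j}\le1$,
$$\|u_{t+1}\|_\infty\le U_0+\sum_{j\le t}w_{t,j}\|g_j\|^2.$$

The faster rate uses one more property of the rule.

**Assumption 3.** $u_{t+1}\ge\beta^4u_t$ for all $t$.

**Table 2.** Rules that satisfy the assumptions.

| Rule | Assumption 2 | Assumption 3 |
|---|---|---|
| Heavy ball ($u_t=0$) | always | always |
| Adam | always | if $\beta_2\ge\beta^4$ |
| AMSGrad | if the oracle is bounded | always |
| $u_{t+1}=\max\{h_t,\beta^4u_t\}$, with any bounded $h_t$ | always | always |

Put $A=2L(1+c\sigma^2)$. In Theorems 1 and 2 we fix any constant $\Lambda>0$ and assume $\eta\gamma T\le\Lambda$ and $T\ge2A\Lambda/G_0$. Define

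$$\mathcal E=\frac1{\eta T}+\gamma.$$

We begin with a baseline that does not need Assumption 3.

**Theorem 1.** *Under Assumptions 1 and 2, if $\eta\le\gamma G_0/(2L)$, then*

$$\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla F(x_t)\|_{s_t}^2+\|v_{t+1}-\nabla F(x_t)\|^2\Big]\le C\mathcal E,\qquad\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le C\sqrt{\mathcal E}.$$

**Remark.** If $u_t$ is bounded and $\eta\asymp\gamma\asymp T^{-1/2}$, the first inequality gives both conclusions of the main theorem of [2]. The second covers Adam with any $\beta_2$ and an unbounded oracle.

The next lemma removes the coupling between $\eta$ and $\gamma$.

**Lemma 2.** *Suppose Assumption 3 holds. For arbitrary vectors $\tilde v_0$ and $\tilde g_t$, let $\tilde v_{t+1}=\beta\tilde v_t+\gamma\tilde g_t$, and put $\tilde d_t=s_t\tilde v_{t+1}$ for $t\ge-1$. Then*

$$\frac{3G_0}8\sum_{t=0}^n\|\tilde d_t\|^2\le\sum_{t=0}^n\langle\tilde g_t,\tilde d_{t-1}\rangle+\frac\gamma{G_0}\sum_{t=0}^n\|\tilde g_t\|^2+\frac{\|\tilde v_0\|^2}{2\gamma G_0}.$$

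**Theorem 2.** *Under Assumptions 1–3, if $\eta\le G_0/(4L)$, then $\frac1T\sum_{t<T}\mathbb E\|d_t\|^2\le C\mathcal E$. If moreover $\nabla^2F$ is $H$-Lipschitz, then*

$$\mathbb E\|\nabla F(\bar x_\tau)\|\le C\Big(\sqrt{\mathcal E}+e^{-\gamma T/2}+H\frac{\eta^2}{\gamma^2}\mathcal E\Big).$$

*In particular, $\eta\asymp T^{-3/7}$ and $1-\beta\asymp T^{-4/7}$ give $\mathbb E\|\nabla F(\bar x_\tau)\|=O(T^{-2/7})$. By repeating the run until an observable test is passed, one obtains a point with $\mathbb E\|\nabla F\|^2=O(T^{-4/7})$ using at most $2T$ oracle calls in expectation.*

**Remark.** The last statement uses the mean-square criterion of [2], and lowers the complexity from $O(\epsilon^{-4})$ to $O(\epsilon^{-7/2})$. For $\Lambda\le G_0/A$, the constant $C$ is polynomial in the problem parameters, $U_0$, $G_0$ and $1/G_0$.

We now show that $4$ cannot be increased. Let $\mathcal P(B)$ be the class of problems, in any dimension, that have an $H$-Lipschitz Hessian and satisfy Assumption 1 with $x_0=0$, $c=0$ and $L,H,\Delta,\sigma\le B$.

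**Theorem 3.** *Fix $G_0>0$ and $r>4$. There are $B,c_*>0$ with the following property. For all $T\ge1$, $\eta>0$, $\beta\in[1/2,1)$ and $\beta_2\in[0,\beta^r]$, there is a problem in $\mathcal P(B)$ with $\|\mathcal O_F\|\le B$ on which Adam satisfies*

$$\Pr\Big[\ \min_{x\in\operatorname{conv}\{x_0,\dots,x_T\}}\|\nabla F(x)\|\ge c_*T^{-1/4}\Big]\ge\frac12.$$

*If $\eta\ge1-\beta$, the oracle can be taken exact, and $\|\nabla F\|\ge c_*$ on the linear span of the entire infinite trajectory.*

**Remark.** The hard problems have bounded oracles, so they meet both assumptions of [2]. The theorem applies to every fixed $\beta_2<1$ once $\beta$ is close enough to $1$.

**Corollary 4.** *Fix $G_0,r>0$ and a sufficiently large $B$. For Adam with $\beta_2=\beta^r$, let*
$$R_T=\inf\ \sup_{\mathcal P(B)}\mathbb E\|\nabla F(\hat x)\|,$$
*where the infimum is over $\eta>0$, $\beta\in[1/2,1)$ and output rules $\hat x\in\operatorname{conv}\{x_0,\dots,x_T\}$. Then $R_T=\Theta(T^{-2/7})$ if $r\le4$, and $R_T=\Theta(T^{-1/4})$ if $r>4$.*

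*Proof.* Theorems 1 and 3 settle $r>4$. Theorem 2 gives the upper bound for $r\le4$.

For the matching lower bound we use the following result of Arjevani et al. [4]. For fixed positive $L,H,\Delta,\sigma$ and small $\epsilon$, every zero-respecting method needs $\Omega(\epsilon^{-7/2})$ stochastic gradients to guarantee $\mathbb E\|\nabla F\|\le\epsilon$. Zero-respecting means that queries and outputs are supported on coordinates where an earlier oracle answer was nonzero. Adam started at $0$, with any output in the convex hull, has this property. ∎

## 5 A Faster Rate for Non-Convex Strongly-Concave Min-Max Optimization

Let $F(x)=\max_{y\in\mathbb R^{d'}}f(x,y)$. The single-loop method PDAda of [2] runs (1) with $g_t=\mathcal O_x(x_t,y_t)$ and updates

$$y_{t+1}=y_t+\eta_y\mathcal O_y(x_t,y_t).$$

**Assumption 4.** The gradient and Hessian of $f$ are Lipschitz, $f(x,\cdot)$ is $\lambda$-strongly concave, and $F(x_0)-F_*\le\Delta$. Both oracles are unbiased. The variance of $\mathcal O_x$ is at most $\sigma^2$, and $\|\mathcal O_y-\nabla_yf\|\le\sigma$ almost surely.

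**Theorem 5.** *Suppose Assumptions 3 and 4 hold and $\|u_t\|_\infty\le U_0$. With $1-\beta=T^{-4/7}$, $\eta=T^{-3/7}$ and $\eta_y=T^{-2/7}$, PDAda satisfies $\mathbb E\|\nabla F(\bar x_\tau)\|=O(T^{-2/7})$.*

**Remark.** The method uses one sample per iteration and no Hessian information. Taking $f(x,y)=F(x)-\lambda y^2/2$ in Theorem 3 shows that the exponent $4$ is exact here as well.

### 5.1 Sketch of Analysis

Put $\epsilon=T^{-2/7}$. The dual iterate fluctuates at distance about $\sqrt\epsilon$ from the maximizer, which is too large to treat as a gradient error. However, the first-order effect of this fluctuation nearly telescopes. We absorb it into a corrected momentum and apply Lemma 2 to that sequence. The remaining error has order $\epsilon$.

## 6 Conclusion

With a Lipschitz Hessian, the moving average estimator supports the optimal complexity $\epsilon^{-7/2}$. Adam with $\beta_2=\beta^r$ attains it exactly when $r\le4$. Our lower bound concerns constant parameters, a fixed $G_0$, and update (1), which has no bias correction. Its stochastic part uses an oracle that is discontinuous in $x$, as Assumption 1 permits. Time-varying schedules and Lipschitz oracles are not covered by it.

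## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Define probability measures by $\pi_0=\delta_{x_0}$ and $\pi_{t+1}=\beta\pi_t+\gamma\delta_{x_t}$. Then $\pi_t$ has mean $\bar x_t$ and variance $Q_t$, and $\bar g_t=\int\nabla F\,d\pi_t$. Expand $\nabla F$ to first order at $\bar x_t$ and integrate. The linear term vanishes, which proves the first claim.

The recursion for $Q_t$ gives $\sum_{t\le T}Q_t\le\sum_{t<T}\|x_t-\bar x_t\|^2$. Now apply (2) to $x_{t+1}-\bar x_{t+1}=\beta(x_t-\bar x_t)-\eta d_t$. ∎

*Lemma 2.* Assumption 3 says that $1/s_t-(1-\beta^2)G_0\ge\beta^2/s_{t-1}$. Hence

$$s_{t-1}\ge\frac{\beta^2s_t}{1-(1-\beta^2)G_0s_t}\ge\beta^2s_t+\beta^2(1-\beta^2)G_0s_t^2.$$

Multiply by $\tilde v_{t+1}^2=(\beta\tilde v_t+\gamma\tilde g_t)^2$ and sum over the coordinates:

$$\beta^2\|\tilde v_{t+1}\|_{s_t}^2+\beta^2(1-\beta^2)G_0\|\tilde d_t\|^2\le\beta^2\|\tilde v_t\|_{s_{t-1}}^2+2\beta\gamma\langle\tilde g_t,\tilde d_{t-1}\rangle+\frac{\gamma^2}{G_0}\|\tilde g_t\|^2.$$

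Divide by $2\beta\gamma$ and telescope. The constants follow from $2\beta\ge1$ and $\beta(1+\beta)/2\ge3/8$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Since $\|\nabla F\|^2\le2L(F-F_*)$, Assumption 1 gives

$$\mathbb E\|g_t\|^2\le\sigma^2+A\,\mathbb E[F(x_t)-F_*].$$

These moments are finite by induction, because $s_t\le1/G_0$. In both proofs we will establish

$$\mathbb E[F(x_n)-F_*]\le2\Delta+\frac{\eta\gamma}{G_0}\sum_{t\le n}\mathbb E\|g_t\|^2\qquad(n<T).\tag{3}$$

We have $A\eta\gamma/G_0\le A\Lambda/(G_0T)\le1/2$, so the term $t=n$ can be absorbed. The discrete Grönwall inequality and Assumption 2 then give, for $t<T$,

$$\mathbb E\|g_t\|^2\le2(\sigma^2+2A\Delta)e^{2A\Lambda/G_0},\qquad\mathbb E\|1/s_t\|_\infty^2\le C.\tag{4}$$

*Proof of Theorem 1.* We follow [2], but measure the movement by $d_t$. Let $e_t=v_{t+1}-\nabla F(x_t)$ for $t\ge-1$. Then

$$e_t=\beta\big(e_{t-1}+\nabla F(x_{t-1})-\nabla F(x_t)\big)+\gamma\big(g_t-\nabla F(x_t)\big).\tag{5}$$

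Unbiasedness and Young's inequality give

$$\mathbb E\|e_t\|^2\le\beta\mathbb E\|e_{t-1}\|^2+\frac{L^2\eta^2}\gamma\mathbb E\|d_{t-1}\|^2+\gamma^2\mathbb E\|g_t\|^2.$$

Summing, and using $L\eta/\gamma\le G_0/2$, we obtain

$$\sum_{t<n}\mathbb E\|e_t\|^2\le\frac{2L\Delta}\gamma+\frac{G_0^2}4\sum_{t<n}\mathbb E\|d_t\|^2+\gamma\sum_{t<n}\mathbb E\|g_t\|^2.\tag{6}$$

Next, $2\langle\nabla F(x_t),d_t\rangle=\|\nabla F(x_t)\|_{s_t}^2+\|v_{t+1}\|_{s_t}^2-\|e_t\|_{s_t}^2$ and $\|v_{t+1}\|_{s_t}^2\ge G_0\|d_t\|^2$. Smoothness therefore yields

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|_{s_t}^2-\frac{\eta G_0}4\|d_t\|^2+\frac\eta{2G_0}\|e_t\|^2.$$

Sum this inequality and insert (6). For $n\le T$,

$$\mathbb E[F(x_n)-F_*]+\eta\sum_{t<n}\mathbb E\Big[\frac12\|\nabla F(x_t)\|_{s_t}^2+\frac{G_0}8\|d_t\|^2\Big]\le\frac32\Delta+\frac{\eta\gamma}{2G_0}\sum_{t<n}\mathbb E\|g_t\|^2.$$

This proves (3), and hence (4). The first claim follows by taking $n=T$ here and in (6), since $1/(\gamma T)\le C/(\eta T)$. The second follows from $\|a\|\le\|a\|_{s_t}\|1/s_t\|_\infty^{1/2}$ and Cauchy–Schwarz. ∎

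*Proof of Theorem 2.* Smoothness, expanded at $x_t$, gives

$$\eta\langle\nabla F(x_t),d_{t-1}\rangle\le F(x_{t-1})-F(x_t)+\frac{L\eta^2}2\|d_{t-1}\|^2.\tag{7}$$

Apply Lemma 2 to $v_t$ and $g_t$. The vector $d_{t-1}$ is determined before $g_t$ is drawn, so $\mathbb E\langle g_t,d_{t-1}\rangle=\mathbb E\langle\nabla F(x_t),d_{t-1}\rangle$. With (7) and $L\eta\le G_0/4$, we obtain

$$\mathbb E[F(x_n)-F_*]+\frac{\eta G_0}4\sum_{t\le n}\mathbb E\|d_t\|^2\le\Delta+\frac{\eta\gamma}{G_0}\sum_{t\le n}\mathbb E\|g_t\|^2.$$

This proves (3), (4) and the first claim. Cauchy–Schwarz with (4), and Lemma 1, now give

$$\mathbb E\|v_\tau\|\le C\sqrt{\mathcal E},\qquad\mathbb EQ_\tau\le C\frac{\eta^2}{\gamma^2}\mathcal E.$$

The difference $\nu_t=v_t-\bar g_t$ satisfies $\nu_0=-\nabla F(x_0)$ and $\nu_{t+1}=\beta\nu_t+\gamma(g_t-\nabla F(x_t))$. Orthogonality of martingale differences gives $\mathbb E\|\nu_\tau\|^2\le C(e^{-\gamma T}+\gamma)$. The gradient bound follows from

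$$\|\nabla F(\bar x_\tau)\|\le\|v_\tau\|+\frac H2Q_\tau+\|\nu_\tau\|.$$

For the last claim, let $D=O(T^{-2/7})$ be the bound just proved for $\mathbb E[\|v_\tau\|+HQ_\tau/2]$. Perform independent runs until $\|v_\tau\|+HQ_\tau/2\le2D$. By Markov's inequality, each run is accepted with probability at least $1/2$. The accepted point satisfies

$$\mathbb E\|\nabla F\|^2\le8D^2+4\mathbb E\|\nu_\tau\|^2=O(T^{-4/7}).\qquad∎$$

## Appendix C. Proof of Theorem 3

Multiplying $F$, its oracle and $G_0$ by the same factor leaves the iterates unchanged, so we take $G_0=1$. Put $\alpha=1-\beta_2$ and fix $r'\in(4,r)$. Then $\alpha\ge\gamma$ always, and $\alpha\ge r'\gamma$ when $\gamma$ is small. All constants in this appendix depend only on $r$.

Section C.1 treats $\eta<\gamma$. For a small constant $c_0$, Section C.2 treats $\eta\gamma>c_0$. Sections C.3–C.5 treat $\gamma\le\eta\le c_0/\gamma$ and determine $c_0$.

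### C.1 Steps smaller than $1-\beta$

Fix a smooth $\psi$ that is constant on $(-\infty,-2]$ and equals the identity on $[-1,\infty)$. For $\epsilon\le1\le R$, the ramp $F(x)=R\psi(\epsilon x/R)$ has initial gap $O(R)$ and three bounded derivatives. Its slope is $\epsilon$ on $[-R/\epsilon,\infty)$.

If $\gamma\le T^{-1/2}$, take $R=1$, $\epsilon=T^{-1/4}$ and exact gradients. Each step has length at most $\eta\epsilon$, so $x_t\ge-\eta T\epsilon\ge-1/\epsilon$ for $t\le T$. This proves the claim.

If $\gamma>T^{-1/2}$, it suffices to keep Adam on a ramp of slope $\epsilon\asymp\sqrt\gamma$. We first use the linear function $\epsilon x$, with $\epsilon\le1/2$, and let the oracle see the history. For a small absolute constant $\delta>0$, define $q_{-1}=0$ and

$$q_t=\beta q_{t-1}+\gamma\operatorname{sign}(v_t),\qquad\hat s_t=\frac13-\delta q_t,\qquad\hat u_{t+1}=(1/\hat s_t-1)^2.$$

Thus $\hat u_0=4$, $|q_t|\le1$ and $|q_t-q_{t-1}|\le2\alpha$. It follows that

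$$b_t^2:=\hat u_t+(\hat u_{t+1}-\hat u_t)/\alpha=4+O(\delta),$$

and we fix $\delta$ so that $b_t\in[1,3]$. The oracle returns $g_t=\pm b_t$, with probabilities chosen to give mean $\epsilon$. Then $|v_t|\le3$ and $u_{t+1}=\hat u_{t+1}-4\beta_2^{t+1}$. Consequently $|s_t-\hat s_t|\le4\beta_2^{t+1}$, and

$$\eta\sum_t|s_t-\hat s_t|\,|v_{t+1}|\le12\eta/\alpha\le12.\tag{8}$$

Write $\simeq$ for equality up to $O(1)+O(\gamma\epsilon n)$ and a martingale that starts at zero and has increments $O(\gamma)$. Summing the identities

$$\gamma v_{t+1}=\gamma g_t-\beta(v_{t+1}-v_t),\qquad q_tv_{t+1}=\beta^2q_{t-1}v_t+\beta\gamma|v_t|+\gamma q_tg_t$$

gives $\gamma\sum_{t<n}v_{t+1}\simeq0$ and $(1-\beta^2)\sum_{t<n}q_tv_{t+1}\simeq\beta\gamma\sum_{t<n}|v_t|$. Therefore

$$\gamma\sum_{t<n}\hat s_tv_{t+1}\simeq-\frac{\delta\beta}{1+\beta}\,\gamma\sum_{t<n}|v_t|.\tag{9}$$

The function $\varphi(v)=\sqrt{\gamma+v^2}$ is convex and $1$-Lipschitz. If $|v_t|\le\sqrt\gamma$, then $|v_{t+1}|\le4\sqrt\gamma$, and $\varphi''\ge17^{-3/2}\gamma^{-1/2}$ on this range. Also, $v_{t+1}-v_t=\gamma(g_t-v_t)$ has conditional variance at least $3\gamma^2/4$. Treating $|v_t|\le\sqrt\gamma$ and $|v_t|>\sqrt\gamma$ separately, we get an absolute $c_1\in(0,1]$ with

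$$\mathbb E[\varphi(v_{t+1})\mid g_0,\dots,g_{t-1}]-\varphi(v_t)\ge c_1\gamma^{3/2}-2\gamma|v_t|-\gamma\epsilon.$$

Sum this inequality, insert it into (9), and take $\epsilon$ to be a small constant multiple of $\sqrt\gamma$. Since $\gamma^{3/2}\ge\gamma^2$, we obtain

$$\gamma\sum_{t<n}\hat s_tv_{t+1}\le C+M_n-c_2\gamma^2n,$$

where $c_2>0$ and $M_n$ is a martingale with $M_0=0$ and increments $O(\gamma)$. By Hoeffding's lemma, $\exp\big(c_3(M_n-c_2\gamma^2n)\big)$ is a supermartingale for a small absolute $c_3>0$. By Ville's inequality, it never exceeds $2$ with probability at least $1/2$. On this event, (8) and $\eta<\gamma$ give $x_n\ge-R$ for all $n$, with an absolute constant $R\ge1$. We may therefore replace $\epsilon x$ by the ramp.

Finally, we make the oracle depend on the query point alone. Append $T$ coordinates that $F$ ignores. At step $t$, the oracle returns $g_t-\epsilon$ in the $t$-th extra coordinate and zero in the others. This preserves unbiasedness and boundedness, and does not affect the first coordinate. The $j$-th extra coordinate of $x_t$ is zero for $j\ge t$, and has sign opposite to $g_j$ for $j<t$. So $x_t$ determines $t$ and all earlier answers. At points without such a sign pattern, or with first coordinate below $-R$, the oracle returns the exact gradient.

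### C.2 Very large steps

Suppose $\eta\gamma>c_0$. Feed scalar Adam the constant gradient $-1$, and call its iterates $z_t$. Then $z_{t+1}-z_t\ge c_0/2$.

Fix smooth functions $\varphi,\rho$ supported in $(-c_0/4,c_0/4)$, with $\rho(0)=1$ and $\varphi'=-1$ on the support of $\rho$. Set

$$F(z,w)=\sum_t\varphi(z-z_t)+\sin w\,\Big(1-\sum_t\rho(z-z_t)\Big).$$

This function and its first three derivatives are bounded. Its gradient at $(z_t,0)$ is $(-1,0)$, so these points are Adam's iterates. At every point of the line $w=0$, one partial derivative has absolute value $1$.

### C.3 A signal that creates energy

From now on, $\gamma\le\eta\le c_0/\gamma$. In particular $\gamma\le\sqrt{c_0}$, so $\alpha\ge r'\gamma$ for small $c_0$.

Fix a smooth nondecreasing $\zeta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Given $K\ge2$, put

$$N=\Big\lceil\frac1{K\sqrt{\eta\gamma}}\Big\rceil,\qquad\omega=\frac1N,\qquad\mu=\gamma N,\qquad\kappa=\eta\gamma N^2.$$

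For small $c_0$, we have $\omega\le K\sqrt{c_0}\le1/8$, $\mu\le2/K$ and $K^{-2}\le\kappa\le4K^{-2}$.

Given a smooth $1$-periodic function $V$ and a shift $\phi$, define

$$W(\theta)=\zeta(\theta-2)V(\theta+\phi),\qquad a(\theta)=\frac{W(\theta)-W(\theta-\omega)}\omega+\mu W(\theta-\omega).$$

The function $a$ vanishes for $\theta\le2$. It and its first three derivatives are bounded in terms of $V$ alone. For $\theta\ge3$, it equals $V'(\theta+\phi)+O(\omega+\mu)$.

Feed scalar Adam the gradients $g_t=a(\omega t)$ and call its iterates $y_t$. With $W_t=W(\omega t)$, induction gives

$$v_{t+1}=\mu W_t,\qquad y_{t+1}-y_t=-\kappa\omega s_tW_t.\tag{10}$$

**Lemma 3.** *There are two pairs $(K_1,V_1)$ and $(K_2,V_2)$, depending only on $r$ and with non-constant $V_1,V_2$, such that the following holds for small $c_0$. For each admissible $(\eta,\beta,\beta_2)$, one of the pairs satisfies, for all $\phi$ and $n$,*

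$$\sum_{t<n}\frac{g_t+g_{t+1}}2\,(y_{t+1}-y_t)\ge5\kappa\gamma n-C,\tag{11}$$

*and $|a(\theta)-V'(\theta+\phi)|\le\frac14\max|V'|$ for $\theta\ge3$.*

*Proof.* We choose $V_1,K_1,V_2,K_2,c_0$ in this order. Below, $o(1)$ denotes a quantity that is uniformly as small as desired once $K$ is large and $c_0$ is then small. The last claim holds because $\omega+\mu=o(1)$. Integrals are over one period, and $V,V'$ are evaluated at $\omega t+\phi$.

Since $\omega g_t=W_t-\beta W_{t-1}$, the summand in (11) equals $\kappa\ell_t/2$, where

$$\ell_t=-s_tW_t\,(W_{t+1}-\beta W_{t-1}+\gamma W_t).$$

We must show that $\sum_{t<n}\ell_t\ge10\gamma n-C$.

*Case 1: $\alpha\ge K_1^2\sqrt{\eta\gamma}$.* Consider the periodic step function $J$ equal to $2$ on one third of the period and $-1$ elsewhere. It has mean zero, and $\int J/(1+|J|)=-1/9$. Let $V_1'$ be a close mollification of $J$. By adding a large constant to its primitive, we arrange

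$$\int\frac{V_1V_1'}{1+|V_1'|}\le-6.$$

Use the pair $(K_1,V_1)$. Then $\omega/\alpha\le1/K_1$, and

$$u_{t+1}=\sum_{j\ge0}\alpha\beta_2^ja(\omega t-\omega j)^2=g_t^2+O(\omega/\alpha).$$

For $t\ge3N$, it follows that

$$\ell_t=\omega\Big[-\frac{2VV'}{1+|V'|}+o(1)\Big].$$

Each block of $N$ such terms therefore sums to at least $10\ge10\gamma N$. The first $3N$ terms and an incomplete block contribute $O(1)$, because $|\ell_t|=O(\omega)$.

*Case 2: $\alpha<K_1^2\sqrt{\eta\gamma}$.* For non-constant $V$, put

$$\bar u=\int V'^2,\qquad\varrho=\frac{\int V^2V'^2}{\bar u\int V^2}.$$

The ratio $\varrho$ can be arbitrarily small. To see this, take nonzero smooth periodic functions $\varphi_0,\varphi_1$ with disjoint supports, and let $V=\varphi_0+k^{-1/2}\varphi_1\sin(2\pi k\theta)$. As the integer $k$ grows, $\bar u\asymp k$, $\int V^2\asymp1$ and $\int V^2V'^2=O(1)$. Fix $k$ so that $r'(1-\varrho)>4$.

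With $S(u)=1/(1+\sqrt u)$, define

$$I_1=|S'(\bar u)|\,\bar u\,(1-\varrho)\int V^2>0,\qquad I_2=2S(\bar u)\int V^2.$$

Then

$$r'I_1-I_2=\frac{\int V^2}{2(1+\sqrt{\bar u})}\Big[r'(1-\varrho)\frac{\sqrt{\bar u}}{1+\sqrt{\bar u}}-4\Big].$$

Multiplying $V$ by a large factor leaves $\varrho$ unchanged and sends this expression to $+\infty$. This is where $r>4$ is needed. Fix such a multiple $V_2$ with $r'I_1-I_2\ge11$, and use the pair $(K_2,V_2)$.

Put $p_t=W_{t-1}W_t$. Direct expansion gives

$$\ell_t=(s_{t-1}p_t-s_tp_{t+1})+k_t,\qquad k_t:=(s_t-s_{t-1})p_t-\gamma s_t(p_t+W_t^2).$$

The first part telescopes to $O(1)$.

For $t\ge3N$, the sequence $g_t^2$ is $N$-periodic with mean $\bar u+o(1)$. Since $\alpha N\le2K_1^2/K_2=o(1)$, the weights $\beta_2^j$ vary by a factor $1+o(1)$ within a period. Hence $u_t=\bar u+o(1)$ for $t\ge t_*:=3N+\lceil K_2/\alpha\rceil$. As $u_{t+1}-u_t=\alpha(g_t^2-u_t)$, for these $t$ we have

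$$s_t-s_{t-1}=\alpha\big[|S'(\bar u)|(\bar u-V'^2)+o(1)\big].$$

The mean of $k_t$ over any block of $N$ terms after $t_*$ is therefore

$$\alpha(I_1+o(1))-\gamma(I_2+o(1))\ge10\gamma.$$

It remains to bound the other terms. The sequence $\sqrt{u_t}$ is bounded and decreases by at most $C\alpha$ per step. Its total variation on an interval $I$ is thus at most $C(1+\alpha|I|)$, and so is $\sum_{t\in I}|k_t|$. This is $O(1)$ for $[0,t_*)$ and for an incomplete block. Finally, $\gamma(t_*+N)=O(1)$. ∎

Fix the pair given by Lemma 3. Choose a constant number of shifts $\phi_1,\dots,\phi_m$ such that $\max_i|V'(\theta+\phi_i)|\ge\frac12\max|V'|$ for every $\theta$. The corresponding signals $a_i$ satisfy

$$\max_i|a_i(\theta)|\ge1/C\qquad(\theta\ge3).\tag{12}$$

### C.4 Interpolation and a clock

**Lemma 4.** *Let $p\in\{2,3\}$. If the $k$-th differences of a sequence $(z_t)$ are $O(\omega^k)$ for $1\le k\le p$, there is a smooth $Z$ with $Z(\omega t)=z_t$ and $Z^{(k)}=O(1)$ for $1\le k\le p$.*

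*Proof.* Let $P_t$ be the polynomial of degree less than $p$ that interpolates at $\omega t,\dots,\omega(t+p-1)$. On $[\omega t,\omega(t+1)]$, set

$$Z=P_t+\zeta(\theta/\omega-t)(P_{t+1}-P_t).$$

The pieces join smoothly. Newton's formula bounds the derivatives of $P_t$. The difference $P_{t+1}-P_t$ is the $p$-th difference of the sequence times $\binom{\theta/\omega-t-1}{p-1}$. So the second term has $k$-th derivative $O(\omega^{p-k})$. ∎

For the signal $a_i$, the quantity $\sqrt{u_{t+1}}$ is a weighted $\ell^2$ norm of $(a_i(\omega t-\omega j))_{j\ge0}$, with total weight $1$. The triangle inequality gives $|s_{t+1}-s_t|=O(\omega)$. By (10) and Lemma 4, the iterates have an interpolant $Y_i$ with $Y_i'$ and $Y_i''$ bounded. It vanishes for $\theta\le2$.

A further coordinate will record the time. Feed scalar Adam the gradients $-h(\omega t)$, where

$$h(\theta)=\mu+1-\zeta(\theta-3),$$

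and call its iterates $z_t$.

**Lemma 5.** *We have $0<z_{t+1}-z_t\le5\kappa\omega$. For small $c_0$, the sequence $(z_t)_{t\ge N}$ has a smooth interpolant $Z$ on $[1,\infty)$ with $Z'\ge\kappa/7$ and three bounded derivatives.*

*Proof.* Put $m_t=-v_{t+1}/\mu$. Then

$$z_{t+1}-z_t=\kappa\omega s_tm_t,\qquad m_t-m_{t-1}=\omega\big(h(\omega t)-\mu m_{t-1}\big),\qquad\tfrac13\le s_t\le1.$$

From $m_t=\omega\sum_{j\le t}\beta^{t-j}h(\omega j)$, we get $0<m_t\le5$ and $m_N\ge(1-e^{-\mu})/\mu\ge1/2$. Since $m_t\ge\beta m_{t-1}+\gamma$, we have $m_t\ge1/2$ for all $t\ge N$. The recursion also shows that the first and second differences of $m_t$ are $O(\omega)$ and $O(\omega^2)$.

We claim the same for $s_t$ when $t\ge N$. For these $t$, we have $u_{t+1}=R(\omega t)^2$, where

$$R(\theta)^2=\sum_{j\ge0}\alpha\beta_2^j\,(\zeta h)(\theta-\omega j)^2+w_*\beta_2^{N(\theta-1/2)}.$$

Here $w_*=\sum_{0\le i\le N/2}\alpha\beta_2^{N/2-i}\big((1-\zeta^2)h^2\big)(\omega i)\le4$, and the last term is omitted if $\beta_2=0$.

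Thus $R^2=\sum_jw_jf_j^2>0$ on $[1,\infty)$, with $\sum_jw_j\le5$. On this interval, each $f_j$ satisfies

$$0\le f_j\le C,\qquad|f_j''|\le C,\qquad f_j'^2\le Cf_j.$$

For translates of $\zeta h$, the last bound holds because they are nonnegative on $\mathbb R$ with bounded second derivative. For the exponential term, the bounds follow from $\sup_{k\ge0}k^2e^{-k/2}<\infty$. By Cauchy–Schwarz,

$$R'^2\le\sum_jw_jf_j'^2\le CR,\qquad|RR''|\le R'^2+\sum_jw_j\big(f_j'^2+f_j|f_j''|\big)\le CR.$$

Hence $R'$ and $R''$ are bounded, which proves the claim.

Lemma 4 now applies with $p=3$. On each grid interval, $Z'=\kappa s_tm_t+O(\omega)\ge\kappa/7$ for small $c_0$. ∎

### C.5 The objective

On a grid interval, $\int a_i\,dY_i$ differs from the summand in (11) by $O(\omega^3)$, since $a_i$ and $Y_i$ have two bounded derivatives. Lemma 5 and $\mu\omega=\gamma$ give $\int_1^{\omega n}h\,dZ\le5\kappa\gamma n+C$. Therefore, for some constant $C_1$,

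$$\sum_i\int_1^\theta a_i\,dY_i-\int_1^\theta h\,dZ\ge-C-C_1\omega^2\theta\qquad(\theta\ge1).\tag{13}$$

To offset the last term, let

$$E(\theta)=2C_1\omega^2\zeta(\theta-2)\sin^2(\pi N\theta).$$

This function vanishes on the grid, has two bounded derivatives, and satisfies $\int_1^\theta E\ge C_1\omega^2\theta-C$.

Fix a constant $\delta\in(0,1/2]$ with $3\delta\sum_i\sup|a_i'|\le\kappa/28$. Convolving $Y_i$ with a fixed narrow mollifier gives $\tilde Y_i$ with $|\tilde Y_i-Y_i|\le\delta$, three bounded derivatives, and $\tilde Y_i=0$ for $\theta\le3/2$.

Let $\chi$ be smooth and compactly supported, with $\chi(y)=y$ on $[-1,1]$. Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\delta,\delta]$ and to $1$ outside $(-2\delta,2\delta)$. Define $b$ on $[1,\infty)$ by $b(1)=-(1+\mu)Z(1)$ and

$$b'=-hZ'+E-\sum_i\big[a_i'(Y_i-\tilde Y_i)-a_i\tilde Y_i'\big].$$

For $z\ge Z(1)$, put $\theta=Z^{-1}(z)$ and

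$$F(z,y,w)=b(\theta)+\sum_ia_i(\theta)\,\chi\big(y_i-\tilde Y_i(\theta)\big)+\sin w\sum_i\rho\big(y_i-\tilde Y_i(\theta)\big).$$

For $1\le\theta\le3/2$, this equals $-(1+\mu)z+\sin w\sum_i\rho(y_i)$. We use that formula for $z<Z(1)$ as well. This defines a smooth function on $\mathbb R^{m+2}$ with $F(0)=0$.

*Derivatives.* The first three derivatives of $b$, $a_i$, $\tilde Y_i$ and $Z^{-1}$ are bounded. Hence so are those of $F$.

*Trajectory.* Suppose $w=0$, $\theta\ge1$ and $|y_i-\tilde Y_i(\theta)|\le2\delta$ for all $i$. Then

$$\partial_zF=-h+\frac{E+\sum_ia_i'\,(y_i-Y_i)}{Z'},\qquad\partial_{y_i}F=a_i.\tag{14}$$

At the point $(z_t,Y_1(\omega t),\dots,Y_m(\omega t),0)$, the gradient is therefore $(-h(\omega t),a_1(\omega t),\dots,a_m(\omega t),0)$. This also holds for $t<N$, by the formula for $z<Z(1)$. Since Adam acts coordinate-wise, induction shows that these points are its iterates. They all lie in the hyperplane $w=0$.

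*Initial gap.* By (14), along the curve $\theta\mapsto(Z(\theta),Y(\theta),0)$ the derivative of $F$ is $-hZ'+E+\sum_ia_iY_i'$. By (13) and the choice of $E$, we have $F\ge-C$ on this curve. Since $F=b(\theta)+O(1)$, it follows that $F\ge-C$ whenever $z\ge Z(1)$. For $z<Z(1)=O(1)$, this is immediate.

*Gradient on $w=0$.* For $z<Z(1)$, we have $\partial_zF\le-1$. For $z\ge Z(1)$, if some $|y_i-\tilde Y_i|\ge2\delta$, then $\partial_wF\ge1$. Otherwise (14) applies. For $\theta\ge3$, (12) gives $\|\nabla F\|\ge1/C$. For $1\le\theta\le3$, we have $h\ge1$, so the choice of $\delta$ gives $\partial_zF\le-3/4+O(\omega^2)\le-1/2$.

Thus $\|\nabla F\|\ge1/C$ on a subspace containing every iterate. This completes the proof of Theorem 3. ∎

## Appendix D. Proof of Theorem 5

Put $\epsilon=T^{-2/7}$, so that $\gamma=\epsilon^2$, $\eta=\epsilon^{3/2}$ and $\eta_y=\epsilon$. We take $T$ large, and constants may depend on the initial dual error. For a sequence $a_t$, write $[a]=\frac1T\sum_{t<T}\mathbb E\|a_t\|^2$. Let $X=[d]+\epsilon^2$, which is finite.

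Let $y^*(x)$ be the maximizer of $f(x,\cdot)$, and let $J(x)=-\nabla_{xy}^2f\,(\nabla_{yy}^2f)^{-1}$, evaluated at $(x,y^*(x))$. By the implicit function theorem, $y^*$ is Lipschitz. Both $J$ and $\nabla^2F=\nabla^2_{xx}f+J\nabla^2_{yx}f$ are bounded and Lipschitz. Taylor expansion gives

$$\nabla_xf(x,y^*(x)+n)+J(x)\nabla_yf(x,y^*(x)+n)=\nabla F(x)+O(\|n\|^2).\tag{15}$$

*The dual error.* Let $\xi_t$ and $\xi_t'$ be the primal and dual oracle errors. The map

$$\Psi_t(n)=n+\epsilon\nabla_yf(x_t,y^*(x_t)+n)$$

fixes $0$ and is a $(1-\lambda\epsilon)$-contraction. Define

$$n_0=y_0-y^*(x_0),\qquad n_{t+1}=\Psi_t(n_t)+\epsilon\xi_t',\qquad l_t=y_t-y^*(x_t)-n_t.$$

Then $\|n_t\|\le\max\{\|n_0\|,\sigma/\lambda\}$. Expanding the second and fourth powers gives

$$\mathbb E\|n_{t+1}\|^2\le(1-\lambda\epsilon)\mathbb E\|n_t\|^2+C\epsilon^2,$$
$$\mathbb E\|n_{t+1}\|^4\le(1-\lambda\epsilon)\mathbb E\|n_t\|^4+C\epsilon^2\mathbb E\|n_t\|^2+C\epsilon^4.$$

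Since $1/(\epsilon T)=\epsilon^{5/2}$, summing yields $[n]\le C\epsilon$ and $\frac1T\sum_{t<T}\mathbb E\|n_t\|^4\le C\epsilon^2$. Also, $l_0=0$ and $\|l_{t+1}\|\le(1-\lambda\epsilon)\|l_t\|+C\eta\|d_t\|$. So (2) gives $[l]\le C\epsilon X$.

*The corrected momentum.* Put $p_t=\epsilon J(x_{t-1})n_t$ and $\tilde v_t=v_t+p_t$. Then $\|p_t\|\le C\epsilon$ and $[p]\le C\epsilon^3$. Moreover, $\tilde v_{t+1}=\beta\tilde v_t+\gamma\tilde g_t$, where

$$\tilde g_t=g_t+p_t+\frac{J(x_t)(n_{t+1}-n_t)}\epsilon+\frac{(J(x_t)-J(x_{t-1}))n_t}\epsilon.$$

By (15),

$$\tilde g_t=\nabla F(x_t)+\big(\xi_t+J(x_t)\xi_t'\big)+\rho_t,\qquad\|\rho_t\|\le C\big(\|l_t\|+\|n_t\|^2+\epsilon+\sqrt\epsilon\,\|d_{t-1}\|\big).$$

The middle term is a martingale difference with bounded variance, and $[\rho]\le C(\epsilon^2+\epsilon X)$.

The sequence $\tilde e_t=\tilde v_{t+1}-\nabla F(x_t)$ satisfies (5) with $\tilde g_t$ in place of $g_t$. Unroll it, using orthogonality for the martingale part and (2) for the other inputs:

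$$[\tilde e]\le C\Big(\frac1{\gamma T}+\frac{\eta^2}{\gamma^2}[d]+\gamma+[\rho]\Big)\le\frac{CX}\epsilon.$$

Since $u_t$ is bounded, $\|\tilde v_{t+1}\|\le C(\|d_t\|+\epsilon)$. Hence $[\nabla F(x)]\le CX/\epsilon$ and $\gamma[\tilde g]\le C(\epsilon^2+\epsilon X)$.

*The energy bound.* Apply Lemma 2. The vector $\tilde d_{t-1}=d_{t-1}+s_{t-1}p_t$ is determined before step $t$, so

$$\mathbb E\langle\tilde g_t,\tilde d_{t-1}\rangle=\mathbb E\langle\nabla F(x_t),d_{t-1}\rangle+\mathbb E\langle\nabla F(x_t),s_{t-1}p_t\rangle+\mathbb E\langle\rho_t,\tilde d_{t-1}\rangle.$$

By (7), the first term has average at most $C(\epsilon^2+\eta X)$. By Cauchy–Schwarz, the averages of the other two are at most $C\epsilon\sqrt X$ and $C(\epsilon\sqrt X+\sqrt\epsilon X)$. The initial term in Lemma 2 contributes $O(1/T)$ after averaging. Since $X\le C([\tilde d]+\epsilon^2)$, we conclude that

$$X\le C\big(\epsilon^2+\epsilon\sqrt X+\sqrt\epsilon\,X\big).$$

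For large $T$, this forces $X=O(\epsilon^2)$.

*The output.* We now have $\mathbb E\|\tilde v_\tau\|=O(\epsilon)$, and Lemma 1 gives $\mathbb EQ_\tau=O(\epsilon)$. The difference $\nu_t=\tilde v_t-\bar g_t$ satisfies $\nu_{t+1}=\beta\nu_t+\gamma(\tilde g_t-\nabla F(x_t))$. Therefore

$$\mathbb E\|\nu_\tau\|^2\le C\big(e^{-\gamma T}+\gamma+[\rho]\big)=O(\epsilon^2).$$

By Lemma 1, $\mathbb E\|\nabla F(\bar x_\tau)\|\le\mathbb E\big[\|\tilde v_\tau\|+\|\nu_\tau\|+CQ_\tau\big]=O(\epsilon)$. ∎
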